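# Inverse Singular Value Problems with More Than $m(n-1)$ Parameters: Solvability, Global Convergence and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when an affine family of real $m\times n$ matrices, $m\ge n$, contains a matrix with prescribed singular values. A necessary condition is that some member has Ky Fan norms at most the prescribed ones. We show that, if the family has codimension $k\le m-1$, this convex condition becomes sufficient after an explicit tightening, which costs no more than deleting the $k+2$ largest prescribed values. In particular, every linear space of dimension greater than $m(n-1)$ attains every list of singular values. We also prove that every linear image of $SO(m)$ in $\mathbb R^{m-1}$ is star-shaped, which settles a problem of Lau, Ng and Tsing. Under the sufficient condition, and for $(m,k)\ne(3,2),(5,4)$, a hybrid regularized Newton method reaches relative accuracy $\varepsilon$ from any starting point in a number of iterations polynomial in $m$ and $1/\varepsilon$. The threshold is exact: for linear spaces of square matrices with $k=m$, deciding solvability is NP-hard. Finally, we characterize the complex linear spaces, of any dimension, that contain $n$ rank-one matrices with orthonormal left and right factors for every choice of inner products.

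**Keywords** Inverse singular value problem, Ky Fan norm, special orthogonal group, star-shapedness, regularized Newton method, global convergence

**AMS subject classification.** 65F18, 15A18, 15A60, 90C26

## 1 Introduction

Structured matrices with given singular values are needed in sequence design, circuit simulation and other areas; see [15, 20] and the references there. We consider the following problem, in which the number of parameters is arbitrary.

**ISVP:** *Given $A_0,A_1,\dots,A_d\in\mathbb R^{m\times n}$ $(m\ge n)$, with $A_1,\dots,A_d$ linearly independent, and numbers $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$, find $\mathbf c\in\mathbb R^d$ such that $A(\mathbf c):=A_0+\sum_{i=1}^dc_iA_i$ satisfies*

$$\mathbf f(\mathbf c):=\big(\sigma_j(A(\mathbf c))-\sigma_j^*\big)_{j=1}^n=\mathbf 0.\tag{1}$$

Chu [5] posed the problem with $d=n$, and locally convergent methods appear in [5, 19]. Ma and Bai [15] replaced (1) by the equations $\varphi_j(A(\mathbf c))=\varphi_j^*$, where

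$$\varphi_j(X):=\sum_{i\le j}\sigma_i(X),\qquad \varphi_j^*:=\sum_{i\le j}\sigma_i^*,$$

and solved them by a globalized, regularized Newton method. A recent global method is due to Yu, Wang, Shen and Li [20]. Both papers need further hypotheses, such as nonsingularity of a Jacobian at an accumulation point, to conclude that this point is a solution. Ma and Bai point out that an existence theory is missing.

The closest general existence results come from the study of numerical ranges. Let $k:=mn-d$ be the codimension of the family. Planar linear images of $SO(m)$ are convex for $m\ge3$, but three-dimensional ones need not be [13, 14, 18]. Lau, Ng and Tsing [13] proved that images in $\mathbb R^k$, $k\ge3$, are star-shaped about the origin if $m\ge2^{k-1}$. This gives solvability for $A_0=0$ when $k$ is logarithmic in $m$. They asked for the smallest admissible $m$ [13, Problem 1]. The lemma of Hinrichs, Prochno and Vybíral [10, Section 2.3] produces several equal singular values in a large subspace of square matrices, but it needs the whole space to make all of them equal. If only the rank matters, Flanders' theorem [7] says that a linear space with $k\le m-1$ contains a matrix of rank $n$.

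We show that Flanders' bound is the exact threshold for the ISVP. A solution obviously satisfies the convex inequalities $\varphi_j(A(\mathbf c))\le\varphi_j^*$. Put $\varphi_j^*=0$ for $j\le0$ and $\varphi_j^*=\varphi_n^*$ for $j>n$, and define

$$s:=k+2,\qquad \psi_j:=\varphi^*_{j+s}-\varphi^*_{\max\{j,s\}}+\varphi^*_{j-s}.$$

For $j\ge s$, the number $\psi_j$ differs from $\varphi_j^*$ by a second difference of the sequence $\varphi^*$. Our main result, Theorem 3.4, states that for $k\le m-1$ the ISVP is solvable as soon as

$$\varphi_j(A(\hat{\mathbf c}))\le\psi_j\quad(j=1,\dots,n)\qquad\text{for some }\hat{\mathbf c}\in\mathbb R^d.\tag{2}$$

This condition always holds if $A_0=0$. No genericity is assumed, and multiple or zero singular values are allowed.

Along the way we answer the question of [13]: the smallest $m$ is $k+1$. We then give a Newton-type method whose residual tends to zero from every starting point when $k\le m-1$ and (2) holds, apart from two small sizes. For $k=m$, solvability becomes NP-hard even when $A_0=0$. The positive results thus concern families with many parameters. For $n\ge2$ they do not cover $d=n$, and Section 6 shows that they cannot.

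Section 2 collects notation and standard facts, and Section 3 proves the existence results. The method is stated in Section 4 and analyzed in Section 5. Section 6 treats sharpness, and Section 7 treats complex families.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\|\cdot\|_2$ for the spectral norm. Put $\Delta_j(X):=\sigma_j(X)-\sigma_{j+1}(X)$, where $\sigma_{n+1}(X):=0$, and

$$\Theta(X):=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}.$$

We call $B,X\in\mathbb R^{m\times n}$ *aligned* if $BX^T$ and $X^TB$ are symmetric. Equivalently, $\Theta(B)$ and $\Theta(X)$ commute.

**Lemma 2.1** (see [11]) *Let $B,X\in\mathbb R^{m\times n}$.*

(a) $\langle B,X\rangle\le\sum_j\sigma_j(B)\sigma_j(X)=\sum_j\Delta_j(B)\varphi_j(X)$.

(b) $|\sigma_j(B)-\sigma_j(X)|\le\|B-X\|_2$ *and* $\sum_j(\sigma_j(B)-\sigma_j(X))^2\le\|B-X\|^2$.

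(c) *If $B$ and $X$ are aligned, one orthogonal equivalence makes both diagonal.*

For (c), first diagonalize $X$. Then $B$ is block diagonal along the groups of equal singular values of $X$, and the blocks belonging to nonzero values are symmetric. Diagonalize these blocks by similarity and the remaining block by its singular value decomposition.

The case $k=0$ is trivial, so **in Sections 2–5 we assume $1\le k\le m-1$**. We call $(m,k)$ *exceptional* if it equals $(3,2)$ or $(5,4)$.

Let $\mathcal V:=\{A_1,\dots,A_d\}^\perp$, which has dimension $k$, and let $\Pi$ be the orthogonal projector onto $\mathcal V$. Let $\mathcal M$ be the compact manifold of matrices with singular values $\sigma_1^*,\dots,\sigma_n^*$. For $X\in\mathcal M$, put

$$R=R(X):=\Pi(A_0-X),\qquad r=r(X):=\|R\|.$$

Then $X+R$ is the member of the family nearest to $X$. The ISVP is solvable if and only if $r$ has a zero on $\mathcal M$.

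Let $\xi=(K,H)$ be a pair of skew-symmetric matrices of orders $m$ and $n$, with $\|\xi\|^2:=\|K\|^2+\|H\|^2$. Define

$$X_\xi:=e^KXe^H,\qquad J\xi:=\Pi(KX+XH),\qquad Q_{B,X}(\xi):=\langle B,K^2X+2KXH+XH^2\rangle.$$

We regard $J$ as a map into $\mathcal V$, and denote by $\lambda_k(B,X)$ the $k$-th largest eigenvalue of the quadratic form $Q_{B,X}$. Expanding the exponentials gives

$$r(X_{t\xi})^2=r^2-2t\langle W,\xi\rangle+t^2\big(\|J\xi\|^2-Q_{R,X}(\xi)\big)+O(t^3),\tag{3}$$

where

$$W:=J^*R=\tfrac12\big(RX^T-XR^T,\;X^TR-R^TX\big).\tag{4}$$

The next lemma is a standard second-order index condition; compare [1, Chapter 20].

**Lemma 2.2** *Let $X$ be a local minimizer of $r$ on $\mathcal M$ with $R\ne0$. Then $R$ and $X$ are aligned, the range of $J$ is orthogonal to $R$, and $J$ is injective on every subspace on which $Q_{R,X}$ is positive definite. In particular, $\lambda_k(R,X)\le0$.*

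**Proof:** By (3), $W=0$ and $Q_{R,X}(\xi)\le\|J\xi\|^2$ for all $\xi$. This gives the first three assertions. The last follows because $J$ has rank at most $k-1$. □

To use (2), write $t_+:=\max\{t,0\}$ and define

$$\mu(j,l):=\min\big\{j,\ l,\ (\max\{j,l\}-s)_+\big\}.$$

Then

$$\psi_j=\sum_{l=1}^n\mu(j,l)\Delta_l(X)\qquad(X\in\mathcal M).\tag{5}$$

Indeed, both sides are linear in $\sigma^*$, and they agree on each list consisting of $l$ ones followed by zeros. In particular, $0\le\psi_j\le\varphi_j^*$. For arbitrary $B,X\in\mathbb R^{m\times n}$, put

$$\Gamma(B,X):=\sum_{j,l=1}^n\mu(j,l)\Delta_j(B)\Delta_l(X)-\langle B,X\rangle.$$

**Lemma 2.3** *Suppose that $\varphi_j(A(\hat{\mathbf c}))\le\psi_j-\delta$ for $j=1,\dots,n$, where $\delta\ge0$. Then $\Gamma(R,X)\ge r^2+\delta\|R\|_2$ for every $X\in\mathcal M$.*

**Proof:** Since $R=\Pi(A(\hat{\mathbf c})-X)$, Lemma 2.1(a) gives

$$r^2+\langle R,X\rangle=\langle R,A(\hat{\mathbf c})\rangle\le\sum_j\Delta_j(R)(\psi_j-\delta).$$

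Now use (5) and $\sum_j\Delta_j(R)=\|R\|_2$. □

## 3 A solvability criterion

In this section we show that $\Gamma>0$ forces $k$ positive eigenvalues, which Lemma 2.2 forbids at a minimizer. We begin with a count.

Let $\mathcal F$ be the list of linear forms on $\mathbb R^n$ consisting of $x_a-x_b$ and $x_a+x_b$ for $a<b$, together with $m-n$ copies of each $x_a$. The two exceptions below are familiar from the Manickam–Miklós–Singhi problem of counting pairs with nonnegative sum [16].

**Lemma 3.1** *Suppose that $(m,k)$ is not exceptional. Let $p\in\{0,1\}^n$ and $q\in\{0,\pm1\}^n$ have $j$ and $l$ nonzero entries, respectively. If $p^Tq<\mu(j,l)$, then at least $k$ members $\alpha$ of $\mathcal F$ satisfy $\alpha(p)\alpha(q)<0$.*

**Proof:** Let $N$ be the number of such members. Let $u,v,w,z$ count the indices $a$ at which $(p_a,q_a)$ equals $(1,1)$, $(1,-1)$, $(1,0)$ and $(0,\pm1)$, respectively. Then

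$$j=u+v+w,\qquad l=u+v+z,\qquad p^Tq=u-v.$$

A pair of indices contributes at least one form if one index has type $(1,-1)$ and the other does not have type $(1,1)$. It also contributes if the types are $(1,0)$ and $(0,\pm1)$. Each index of type $(1,-1)$ contributes $m-n$ further forms. With $h:=m-u-v\ge0$, we obtain

$$N\ge\binom v2+vh+wz.$$

If $v=0$, then $0\le u<\mu(j,l)$. Hence $w,z\ge1$ and $\max\{w,z\}>s$, so $N>k$.

Let $v\ge1$. From $m-h-2v=u-v<\mu(j,l)\le(m-s)_+$ we get $h+2v\ge\min\{m,s\}+1$. Moreover,

$$N\ge(h+2v-3)+(v-1)h+\tfrac12(v-2)(v-3),$$

and the last two terms are nonnegative. If $k\le m-2$, then $s\le m$ and $N\ge s-2=k$. If $k=m-1$, then $N\ge m-2$. Equality would force $v\in\{2,3\}$, $h=0$ and $m=2v-1$, which is the exceptional case. □

The eigenvalue formula in the next proof is the classical one for linear functions on real flag manifolds [6].

**Lemma 3.2** *Suppose that $(m,k)$ is not exceptional. If $B$ and $X$ are aligned and $\Gamma(B,X)>0$, then*

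$$\lambda_k(B,X)\ge\frac{\Gamma(B,X)}{4m^3}.$$

**Proof:** Both sides are invariant under simultaneous orthogonal equivalence. By Lemma 2.1(c), we may assume that $B=\operatorname{diag}(\beta)$ with $\beta_1\ge\dots\ge\beta_n\ge0$ and that $X=\operatorname{diag}(x)$. Write $x_a=\epsilon_a\sigma_{\pi(a)}(X)$, with signs $\epsilon_a$ and a permutation $\pi$. Direct multiplication gives

$$\begin{aligned}Q_{B,X}(K,H)={}&-\tfrac12\sum_{a<b\le n}(\beta_a+\beta_b)(x_a+x_b)(K_{ab}+H_{ab})^2\\&-\tfrac12\sum_{a<b\le n}(\beta_a-\beta_b)(x_a-x_b)(K_{ab}-H_{ab})^2-\sum_{a\le n<b\le m}\beta_ax_aK_{ab}^2.\end{aligned}$$

So the eigenvalues of $Q_{B,X}$ are the numbers $-\frac12\alpha(\beta)\alpha(x)$, $\alpha\in\mathcal F$, and possibly some zeros.

Let $p^j$ consist of $j$ ones followed by zeros. Let $q^l_a=\epsilon_a$ if $\pi(a)\le l$, and $q^l_a=0$ otherwise. Then $\beta=\sum_j\Delta_j(B)p^j$ and $x=\sum_l\Delta_l(X)q^l$, so

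$$\Gamma(B,X)=\sum_{j,l}\Delta_j(B)\Delta_l(X)\big(\mu(j,l)-(p^j)^Tq^l\big).$$

There are $n^2$ terms, and each last factor is at most $2n$. Hence some pair $(j,l)$ satisfies

$$(p^j)^Tq^l<\mu(j,l),\qquad \Delta_j(B)\Delta_l(X)\ge\Gamma(B,X)/(2n^3).$$

Lemma 3.1 provides $k$ members $\alpha$ of $\mathcal F$ with $\alpha(p^j)\alpha(q^l)<0$. For fixed $\alpha$, the integers $\alpha(q^1),\dots,\alpha(q^n)$ do not take both signs, because each is $0$, $1$ or $2$ times the first nonzero one. The integers $\alpha(p^1),\dots,\alpha(p^n)$ are nonnegative. Each of these $k$ members therefore satisfies $-\alpha(\beta)\alpha(x)\ge\Delta_j(B)\Delta_l(X)$. □

The following theorem has no exceptional cases. The last step of its proof follows Bony's argument for invariant sets [4].

**Theorem 3.3** *Let $T$ be a linear map on $\mathbb R^{m\times m}$ of rank at most $m-1$. Then $T(SO(m))$ is star-shaped about the origin.*

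**Proof:** We may assume that $T\ne0$ and replace it by the orthogonal projector $\Pi$ onto $\mathcal V=(\ker T)^\perp$. We use the notation of Section 2 with $n=m$ and $\mathcal M=O(m)$. We first claim that, for every $A_0$,

$$\langle R,X\rangle\ge0\quad\text{whenever $X$ minimizes $r$ on }SO(m).\tag{6}$$

Suppose that $\langle R,X\rangle<0$. Then $R\ne0$ and $\Gamma(R,X)>0$. This contradicts Lemmas 2.2 and 3.2 unless $m\in\{3,5\}$ and $k=m-1$.

In those two cases, left multiplication by $X^T$ and an orthogonal similarity allow us to assume that

$$X=I,\qquad R=\operatorname{diag}(\rho_1,\dots,\rho_m),\qquad \rho_1\le\dots\le\rho_m,\qquad \sum_a\rho_a<0.$$

Then $Q_{R,I}(K,0)=-\sum_{a<b}(\rho_a+\rho_b)K_{ab}^2$. By Lemma 2.2, at most $m-2$ of the sums $\rho_a+\rho_b$ are negative. If $m=3$, then $\rho_1+\rho_2<0$. If $m=5$, we must have $\rho_1+\rho_5\ge0$, so $\rho_2+\rho_3+\rho_4<0$ and hence $\rho_2+\rho_3<0$.

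Put $v=(m+1)/2$ and $G=SO(v)\oplus I_{m-v}$. In both cases $\dim G=k-1$, and $Q_{R,I}(\cdot,0)$ is positive definite on the Lie algebra of $G$. Since $v\le3$, every $U\in G\setminus\{I\}$ has the form $I+(\sin\vartheta)K+(1-\cos\vartheta)K^2$, where $K\ne0$ lies in this Lie algebra and $\cos\vartheta<1$. Consequently,

$$\langle R,U-I\rangle>0\qquad(U\in G\setminus\{I\}).\tag{7}$$

As $r$ has no zero on $SO(m)$, the formula $\Phi(U):=R(U)/r(U)$ defines a smooth map from $SO(m)$ to the unit sphere $S^{k-1}$ of $\mathcal V$. Suppose that $U\in G$ and $\Phi(U)=\Phi(I)$. By minimality, $R(U)=\tau R$ with $\tau\ge1$. Then $\langle R,U-I\rangle=(1-\tau)r^2\le0$, so $U=I$ by (7). The differential of $\Phi|_G$ at $I$ is $K\mapsto-J(K,0)/r$, which is injective by Lemma 2.2. Thus $\Phi|_G$ has degree $\pm1$.

For $m=3$, the map $\Phi$ would then induce a surjection from $\pi_1(SO(3))=\mathbb Z_2$ onto $\pi_1(S^1)=\mathbb Z$, which is impossible.

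For $m=5$, the generator of $H^3(S^3;\mathbb Z_2)$ would pull back to a class $\omega\ne0$ with $\omega^2=0$ and $\mathrm{Sq}^1\omega=0$. By [9, Theorem 3D.2 and Section 3.E],

$$H^*(SO(5);\mathbb Z_2)=\mathbb Z_2[y_1,y_3]/(y_1^8,y_3^2),\qquad \deg y_i=i,\qquad \mathrm{Sq}^1y_3=y_1^4.$$

The only nonzero class of degree three with square zero is $y_3$, and $\mathrm{Sq}^1y_3\ne0$. This contradiction proves (6).

Now fix $U_0\in SO(m)$, and consider the continuous function

$$D(t):=\min_{X\in SO(m)}\|\Pi(tU_0-X)\|^2,$$

which vanishes at $t=1$. Suppose that $t>0$ and $D(t)>0$. Applying (6) with $A_0=tU_0$ gives $t\langle R,U_0\rangle=r^2+\langle R,X\rangle>0$. Hence

$$D(t-\tau)\le\|R-\tau\Pi U_0\|^2<D(t)\quad\text{for all small }\tau>0.$$

If $D(t_0)>0$ for some $t_0\in[0,1)$, this inequality fails at the first $t>t_0$ with $D(t)=D(t_0)/2$. So $D=0$ on $[0,1]$. □

For $m\ge2$, the first column maps $SO(m)$ onto a sphere in $\mathbb R^m$. The rank bound is therefore optimal, and Theorem 3.3 solves [13, Problem 1]. We can now prove the main result.

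**Theorem 3.4** *Let $m(n-1)<d<mn$, that is, $1\le k\le m-1$.*

(a) *If (2) holds, the ISVP is solvable. In particular, if $A_0=0$, it is solvable for every list $\sigma^*$.*

(b) *If (2) holds and $(m,k)$ is not exceptional, every local minimizer of $\|\mathbf f\|$ is a solution.*

(c) *If the ISVP is solvable for $\sigma^*$, then it is solvable for $t\sigma^*$ for every $t\ge1$.*

**Proof:** (a) Suppose first that $(m,k)$ is not exceptional. A local minimizer of $r$ with $r>0$ would have $\Gamma(R,X)>0$ by Lemma 2.3, contradicting Lemmas 2.2 and 3.2. So every local minimizer of $r$ is a zero, and one exists by compactness.

In the exceptional cases $s>n$, so all $\psi_j$ vanish. Then (2) says that $A(\hat{\mathbf c})=0$, whence $\Pi A_0=0$. Fix $X\in\mathcal M$. Theorem 3.3, applied to $U\mapsto\Pi(UX)$, gives $U\in SO(m)$ with $r(UX)=0$.

(b) Let $\mathbf c$ be a local minimizer of $\|\mathbf f\|$. Replace the singular values in a singular value decomposition of $A(\mathbf c)$ by $\sigma^*$. This gives $X\in\mathcal M$ with $\|A(\mathbf c)-X\|=\|\mathbf f(\mathbf c)\|$. By Lemma 2.1(b), $(\mathbf c,X)$ is a local minimizer of $\|A(\mathbf c')-X'\|$ on $\mathbb R^d\times\mathcal M$. Convexity in $\mathbf c'$ gives $A(\mathbf c)=X+R(X)$. The parameters of $X'+R(X')$ depend continuously on $X'$, so $X$ is a local minimizer of $r$. By the proof of (a), $\|\mathbf f(\mathbf c)\|=r(X)=0$.

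(c) Let $X\in\mathcal M$ belong to the family. Theorem 3.3 gives $U\in SO(m)$ with $\Pi(UX)=t^{-1}\Pi X$. Then $tUX$ belongs to the family. □

**Remark 3.5** Since $\mu(j,l)\ge\min\{j,(l-s)_+\}$, we have $\psi_j\ge\varphi^*_{j+s}-\varphi_s^*$. Thus (2) holds if the singular values of some $A(\hat{\mathbf c})$ are weakly majorized by $(\sigma^*_{k+3},\dots,\sigma_n^*,0,\dots,0)$. When $m$ is a power of two, the special case $A_0=0$ of (a) can also be deduced by a Borsuk–Ulam argument from the cohomology computed in [3].

## 4 A hybrid method

The proof above suggests solving the Newton equation on $k$ directions along which the curvature of $\mathcal M$ reduces the residual. If the equation is singular there, a null vector gives descent instead. We combine this step with a regularized Newton step of the kind analyzed by Nesterov [17]. Leaving aside the linear problem $\sigma^*=0$, we scale the data so that $\sigma_1^*=1$.

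**Algorithm I: A hybrid regularized Newton method**

**Step 0.** *Choose any $X^0\in\mathcal M$ and set $i:=0$.*

**Step 1.** *Compute $R$, $r_i:=r$ and $J$ at $X:=X^i$. Define $\mathbf c^i$ by $A(\mathbf c^i)=X+R$. Stop if $r=0$.*

**Step 2.** *Solve $(J^*J+2rI)\xi=J^*R$ and set $Y:=X_\xi$.*

**Step 3.** *Compute $\gamma:=\lambda_k(R,X)$. If $\gamma\le0$, set $Y':=X$. Otherwise, in the span of $k$ leading eigenvectors of $Q_{R,X}$, find a unit vector $\zeta$ with $J\zeta=aR$ for some $a\ge0$. With $1/0:=\infty$, set*

$$t:=\min\Big\{\frac1{2a},\ \frac{\gamma}{4r},\ \sqrt{\gamma/8}\Big\},\qquad Y':=X_{t\zeta}.$$

**Step 4.** *Let $X^{i+1}$ be whichever of $Y,Y'$ has the smaller residual. Increase $i$ by one and return to Step 1.*

The condition $J\zeta\in\mathbb RR$ consists of $k-1$ homogeneous linear equations in $k$ unknowns, so every step is well defined. By Lemma 2.1(b), $\|\mathbf f(\mathbf c^i)\|\le r_i$.

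## 5 Convergence analysis

We work in exact arithmetic. We first estimate the progress made by each of the two steps.

**Lemma 5.1** *In Algorithm I, $\|X^{i+1}-X^i\|\le\sqrt{r_i}$ and*

$$r(Y)\le r-\frac{\|W\|^2}{4r(1+r)}.\tag{8}$$

*If $\gamma>0$, then also*

$$r(Y')^2\le r^2-\min\Big\{\frac{r^2}2,\ \frac{\gamma^3}{32r^2},\ \frac{\gamma^2}{16}\Big\}.\tag{9}$$

**Proof:** Since $\|X\|_2=1$, the $p$-th derivative of $t\mapsto X_{t\xi}$ has norm at most $(\sqrt2\|\xi\|)^p$ for $p\ge1$. Hence $\|J\xi\|\le\sqrt2\|\xi\|$. The remainders after the linear and the quadratic Taylor terms of $X_\xi$ are at most $\|\xi\|^2$ and $\|\xi\|^3/2$, respectively. Therefore

$$r(Y)\le\|R-J\xi\|+\|\xi\|^2\le\frac r2+\frac1{2r}\big(\|R-J\xi\|^2+2r\|\xi\|^2\big).\tag{10}$$

Step 2 minimizes the expression in parentheses. At $W/(2+2r)$ this expression is at most $r^2-\|W\|^2/(2+2r)$. This proves (8), and it also shows that $\|\xi\|^2\le r/2$.

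For Step 3, put $E:=Y'-X$. Then

$$\langle R,E\rangle\ge tar^2+\tfrac12\gamma t^2-\tfrac12rt^3,\qquad \|\Pi E\|\le tar+t^2.$$

By the choice of $t$,

$$r(Y')^2\le(1-2ta+2t^2a^2)r^2-t^2(\gamma-rt-2t^2)\le(1-ta)r^2-\tfrac12\gamma t^2.$$

The three possible values of $t$ give (9).

Finally, Hölder's inequality for Schatten norms gives, for all matrices $B,Z$,

$$|Q_{B,Z}(\xi)|\le2\|B\|_2\|Z\|_2\|\xi\|^2.\tag{11}$$

Thus $\gamma\le2r$ and $t^2\le r/4$. Both candidates therefore lie within $\sqrt r$ of $X$. □

The next lemma extends Lemma 3.2 to points that are nearly stationary. It requires no gaps between the prescribed singular values.

**Lemma 5.2** *Suppose that $(m,k)$ is not exceptional. Let $X\in\mathcal M$, $\|X\|_2=1$ and $r>0$. Then*

$$\lambda_k(R,X)\ge\frac{\Gamma(R,X)}{4m^3}-9\sqrt{mr\|W\|}$$

*whenever the right side is positive.*

**Proof:** If $W=0$, this is Lemma 3.2. Otherwise put $\eta:=\sqrt{\|W\|/(mr)}$, and split the spectrum of $\Theta(X)$ into clusters at all gaps of length at least $\eta$. For a cluster $C$, let $z_C$ be its midpoint and $P_C$ its spectral projector.

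Conjugation by $\operatorname{diag}(I_m,-I_n)$ sends $P_C$ to $P_{-C}$. It therefore changes the sign of each of the symmetric matrices

$$\sum_Cz_CP_C,\qquad \sum_CP_C\Theta(R)P_C.$$

So these matrices equal $\Theta(X')$ and $\Theta(R')$ for some $X'$ and $R'$. They commute, so $R'$ and $X'$ are aligned. Also $\|X-X'\|_2\le m\eta$ and $\|R'\|_2\le r$.

By (4), the commutator of $\Theta(X)$ and $\Theta(R)$ has norm $2\|W\|$. Writing it in an eigenbasis of $\Theta(X)$ gives $\|R-R'\|_2\le2\|W\|/\eta$. Hence

$$e:=\|R-R'\|_2\|X\|_2+\|R'\|_2\|X-X'\|_2\le3\sqrt{mr\|W\|}.$$

Changing one argument at a time and using Lemma 2.1(b) and $\mu\le m$, we find that $|\Gamma(R,X)-\Gamma(R',X')|\le3m^2e$. In particular, $\Gamma(R',X')>0$. By (11) and bilinearity, $|\lambda_k(R,X)-\lambda_k(R',X')|\le2e$. Lemma 3.2 now yields $\lambda_k(R,X)\ge\Gamma(R,X)/(4m^3)-3e$. □

**Theorem 5.3** *Let $1\le k\le m-1$, let $(m,k)$ be nonexceptional, and let $\sigma_1^*=1$. Suppose that $\varphi_j(A(\hat{\mathbf c}))\le\psi_j-\delta$ for $j=1,\dots,n$, for some $\hat{\mathbf c}$ and some $\delta\ge0$. There is an absolute constant $\kappa>0$ such that, from every starting point, Algorithm I satisfies*

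$$r_{i+1}\le\big(1-\kappa m^{-17}(r_i+\delta)^4\big)r_i.\tag{12}$$

*Either it stops at a solution, or the following conclusions hold.*

(a) *For $0<\varepsilon<1$, we have $\|\mathbf f(\mathbf c^i)\|\le\varepsilon$ after $O(m^{17}\varepsilon^{-4})$ iterations. The sequence $\{\mathbf c^i\}$ is bounded, and all its accumulation points are solutions.*

(b) *If $\delta>0$, then $O(m^{17}\delta^{-4}\log(m/\varepsilon))$ iterations suffice, and $\{\mathbf c^i\}$ converges to a solution.*

(c) *If $J$ is onto $\mathcal V$ at some accumulation point of $\{X^i\}$, then $r_{i+1}=O(r_i^2)$, and $\{\mathbf c^i\}$ converges R-quadratically to a solution.*

**Proof:** Since $\psi_1\le1$, we have $\delta\le1$ and $\|A(\hat{\mathbf c})\|_2\le1$, so $r\le2\sqrt m$ on $\mathcal M$. Put $\theta:=(r+\delta)/(3\sqrt m)\le1$. Lemma 2.3 gives $\Gamma(R,X)\ge\theta r$. By Lemma 5.2,

$$\|W\|\ge\frac{\theta^2r}{72^2m^7}\qquad\text{or}\qquad\gamma\ge\frac{\theta r}{8m^3}.$$

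Use (8) in the first case and (9) in the second, together with $r\le2\sqrt m$. In both cases $r_{i+1}\le(1-\kappa'\theta^4m^{-15})r_i$ for an absolute constant $\kappa'>0$. This proves (12).

From (12) we get $r_{i+1}^{-4}\ge r_i^{-4}+4\kappa m^{-17}$. Together with the compactness of $\mathcal M$, this proves (a). If $\delta>0$, then (12) gives geometric decay. Hence $\sum_i\sqrt{r_i}<\infty$, and (b) follows from Lemma 5.1.

For (c), choose $\nu>0$ such that $JJ^*\succeq\nu^2I$ in a neighborhood of the accumulation point $\bar X$. There, Step 2 gives $\xi=J^*(JJ^*+2rI)^{-1}R$, so

$$\|\xi\|\le r/\nu,\qquad \|R-J\xi\|\le2r^2/\nu^2.$$

By the first inequality in (10), $r_{i+1}\le3r_i^2/\nu^2$. The steps have length at most $\sqrt{r_i}$, and $r_i\to0$. Hence, once an iterate is close enough to $\bar X$, all later ones remain in the neighborhood and converge to $\bar X$, with $\|X^i-\bar X\|=O(\sqrt{r_i})$. □

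**Remark 5.4** Fix $A_1,\dots,A_d$ and $\sigma^*$. By Sard's theorem applied to $\Pi|_{\mathcal M}$, for almost every $A_0$ the map $J$ is onto at every solution. This holds whatever the multiplicities in $\sigma^*$. We have not tried to optimize the exponents in (12).

## 6 Sharpness

**Theorem 6.1**

(a) *If $d\le m(n-1)$, there is a family with $A_0=0$ for which the ISVP is unsolvable whenever $\sigma_n^*>0$.*

(b) *For $m=n$ and $2\le k\le m-1$, Theorem 3.4(a) is false if $s=k+2$ is replaced by $s=k-1$.*

(c) *Consider rational data with $m=n$, $d=m(m-1)$, $A_0=0$ and $\sigma^*=(1,\dots,1)$. It is NP-hard to distinguish solvable instances from instances with $\|\mathbf f(\mathbf c)\|>1/(4m)$ for all $\mathbf c$.*

**Proof:** (a) Take basis matrices whose first column is zero.

(b) Let $\sigma^*=(1,\dots,1)$ and $p=m-k+1$. Define the family by the $k$ equations

$$X_{11}+\dots+X_{pp}=p,\qquad X_{im}=0\quad(p<i\le m).$$

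Its member $I_p\oplus0$ has Ky Fan norms $\min\{j,p\}$, which equal $\psi_j$ when $s=k-1$. An orthogonal member would have the form $I_p\oplus X'$. Its last column would then vanish, which is impossible.

(c) We reduce from the NP-complete problem of deciding whether a simple graph has a cut with at least a given number of edges [8]. By adding isolated edges, we may assume that this number is a square $h^2$. Let the graph have $p$ vertices and $q\ge h^2\ge1$ edges, and put $m=2p+q$. Define a linear space of $m\times m$ matrices by the $m$ independent equations

$$X_{im}=0\quad(i\le2p),\qquad X_{2p+e,\,m}=\frac{X_{aa}-X_{bb}}{2h}\quad\text{for the $e$-th edge }\{a,b\},\ a<b.$$

A rational basis is read off directly from these equations.

Suppose that signs $\epsilon_a$ define a cut with $w\ge h^2$ edges, and put $z_a=\epsilon_ah/\sqrt w$. For $a\le p$, let column $a$ be $z_a\mathbf e_a+\sqrt{1-z_a^2}\,\mathbf e_{p+a}$. The equations then make the last column a unit vector orthogonal to these $p$ orthonormal columns. The other columns are unconstrained, so we can complete the matrix to an orthogonal one.

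Suppose instead that every cut has at most $h^2-1$ edges. Every $X$ in the space has $|X_{aa}|\le\sigma_1(X)$, and a convex function on a cube attains its maximum at a vertex. Hence

$$\sigma_m(X)^2\le\|X\mathbf e_m\|^2\le(1-h^{-2})\sigma_1(X)^2\le(1-1/m)\sigma_1(X)^2.$$

If all singular values of $X$ were within $\varepsilon=1/(4m)$ of $1$, we would have $\sigma_m(X)^2/\sigma_1(X)^2>1-4\varepsilon=1-1/m$, a contradiction. □

**Remark 6.2** Appending a constant identity block of order $d-m$ to the instances in (c) shows that solvability is also NP-hard in the format $d=n$ of [5, 15].

## 7 Complex families

For complex linear spaces, a stronger property has an exact criterion in every dimension. The proof uses a characteristic class, as An and Đoković [2] did for zero patterns under unitary similarity.

**Theorem 7.1** *For a complex linear subspace $\mathcal L\subseteq\mathbb C^{m\times n}$, $m\ge n$, the following are equivalent.*

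(a) *For all subspaces $E\subseteq\mathbb C^m$ and $F\subseteq\mathbb C^n$ with $\dim E+\dim F=m+1$, there are nonzero $u\in E$ and $v\in F$ with $uv^T\in\mathcal L$.*

(b) *For every pair of Hermitian inner products on $\mathbb C^m$ and $\mathbb C^n$, there are orthonormal systems $u_1,\dots,u_n$ and $v_1,\dots,v_n$ with $u_av_a^T\in\mathcal L$ for all $a$.*

*Both hold if $\dim_{\mathbb C}\mathcal L>m(n-1)$.*

**Proof:** Let $Z:=\{([u],[v]):uv^T\in\mathcal L\}\subseteq\mathbb P^{m-1}\times\mathbb P^{n-1}$, and let $x,y$ be the two hyperplane classes.

Assume (a). Summing over the irreducible components $Z'$ of $Z$ of dimension at least $n-1$, define

$$z:=\sum_{Z'}(x+y)^{\dim Z'-n+1}\cap[Z']\in H_{2n-2}(Z;\mathbb Q).$$

For $0\le j\le n-1$, take general subspaces $E$ and $F$ of codimensions $j$ and $n-1-j$. By Kleiman's theorem on general translates [12], $\mathbb P(E)\times\mathbb P(F)$ meets each component of $Z$ in codimension $n-1$ or not at all. The number $b_j:=\langle x^jy^{n-1-j},z\rangle$ is the sum of the degrees of these intersections in the Segre embedding. By (a), at least one intersection is nonempty, so $b_j>0$.

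On $Z^n$, the inner products $\langle u_a,u_{a'}\rangle$ and $\langle v_a,v_{a'}\rangle$, $a<a'$, are continuous sections of complex line bundles with first Chern classes $x_a-x_{a'}$ and $y_a-y_{a'}$. If they had no common zero, the product of these classes would vanish. Expanding the two Vandermonde determinants, however, gives

$$\Big\langle\prod_{a<a'}(x_a-x_{a'})(y_a-y_{a'}),\,z^{\times n}\Big\rangle=\sum_{\pi,\tau\in S_n}\operatorname{sgn}(\pi\tau)\prod_a\big\langle x^{\pi(a)-1}y^{\tau(a)-1},z\big\rangle=\pm\,n!\prod_{j=0}^{n-1}b_j\ne0.$$

Here only the terms with $\pi(a)+\tau(a)=n+1$ for all $a$ survive, and they all have the same sign. This proves (b).

Now suppose that (a) fails for $E$ and $F$. Let $u'$ and $v'$ denote the components of $u$ and $v$ in $E^\perp$ and $F^\perp$. By compactness, there is $\eta>0$ with $\max\{\|u'\|/\|u\|,\|v'\|/\|v\|\}\ge\eta$ on $Z$. Use the inner products with squared norms

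$$\|u-u'\|^2+t^2\|u'\|^2,\qquad \|v-v'\|^2+t^2\|v'\|^2.$$

If $u,v$ are unit vectors for these norms and $uv^T\in\mathcal L$, then $t^2(\|u'\|^2+\|v'\|^2)\ge1-(t\eta)^{-2}$. For orthonormal systems, Bessel's inequality bounds the sum of the $n$ left sides by $\dim E^\perp+\dim F^\perp=n-1$. So (b) fails for large $t$.

Finally, in (a) the variety $\mathbb P(E)\times\mathbb P(F)$ has dimension $m-1$. Any $m-1$ linear forms therefore have a common zero on its Segre embedding. This proves the last assertion. □

**Remark 7.2** Apply (b) with the standard inner products. Then $\sum_a\sigma_a^*u_av_a^T\in\mathcal L$ solves the ISVP for every list $\sigma^*$, always with the same singular vectors. Condition (a) can hold far below the dimension threshold, for instance for the complex symmetric matrices and for the square upper triangular matrices.
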